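# Identification of a radiating chamber inside an unknown anisotropic conductor

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 35R30, 35J61, 53C24, 80A21.

*Key words and phrases.* Nonlocal radiation interface conditions, control-to-state operator, inverse problems, view factors, rigidity.

**Abstract**

We ask whether the control-to-state operator of stationary conductive-radiative heat transfer determines the shape of the radiating chamber. The chamber is three-dimensional and has a smooth connected wall, and the ambient temperature is constant. Heating and observation take place in an arbitrarily small open part of the solid. The outer boundary, the emissivity and the piecewise Lipschitz anisotropic conductivity are unknown. Assume that the emissivity is constant, with unknown value, on the set of concave, parabolic and umbilic points of the wall. We prove that the chamber and its emissivity are then determined up to a Euclidean isometry, unless the chamber is a ball. A ball is recognized as a ball, but its radius is not determined. The main step is a rigidity theorem for homeomorphisms that preserve radiative exchange.

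## 1 Introduction

This paper is concerned with an identification problem for a model from the sublimation growth of semiconductor crystals. A crucible $\Omega\subset\mathbb R^3$ consists of a solid part $\Omega_s$ and a closed, gas-filled chamber $\Omega_g$. Heat is conducted in both parts and is exchanged by diffuse-gray radiation between points of the wall $\Gamma_r=\partial\Omega_g$. For a heat source $u$ and a constant ambient temperature $\theta>0$, the temperature $y$ solves

$$
\text{(SL)}\qquad
\left\{\begin{aligned}
-\operatorname{div}(\kappa\nabla y)&=u&&\text{in }\Omega_s,\\
-\operatorname{div}(\kappa\nabla y)&=0&&\text{in }\Omega_g,\\
n\cdot(\kappa\nabla y)_g-n\cdot(\kappa\nabla y)_s&=G\sigma|y|^3y&&\text{on }\Gamma_r,\\
n_0\cdot\kappa\nabla y+\varepsilon\sigma|y|^3y&=\varepsilon\sigma\theta^4&&\text{on }\Gamma_0=\partial\Omega .
\end{aligned}\right.
$$

Here $n$ is the unit normal pointing into the gas, $n_0$ the outer unit normal, $\kappa$ the conductivity, $\varepsilon$ the emissivity and $\sigma$ the Stefan–Boltzmann constant. The nonlocal operator $G$ is recalled in Section 1.2. Solvability is treated in [12, 20] and optimal control in [16, 17]. In particular, Meyer and Yousept [17] differentiate the control-to-state operator $\mathcal G:u\mapsto y$ twice and solve the adjoint equation with measure data.

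In these works the chamber is given. Since it is hidden from view, it is natural to ask whether it can be read off from $\mathcal G$. We fix a small open set $O$ in the solid and consider the following problem:

$$
\text{(IP)}\qquad\text{determine }\Omega_g\text{ and }\varepsilon|_{\Gamma_r}\text{ from }\ u\mapsto\mathcal G(u)|_O,\quad u\in L^2(O),\ 0\le u\le\delta,
$$

without knowing $\Omega$ or the matrix-valued coefficient $\kappa$.

For a local interface condition this is impossible. A change of variables deforms the chamber and replaces $\kappa$ by another anisotropic conductivity, while the data stay the same. This is Tartar's obstruction [10], on which thermal cloaking is based [3]. Accordingly, Isakov [9] recovers an inclusion in a known background. Lassas, Liimatainen, Lin and Salo [13] recover a cavity together with a semilinear term, with the Laplacian as principal part. The recent solution of the smooth anisotropic Calderón problem in the preprint [19] allows an unknown principal part (see [1] for quasilinear equations). Its conclusion is necessarily uniqueness up to a diffeomorphism, which leaves the Euclidean shape of an interior surface open.

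We show that nonlocal radiation removes this obstruction at the wall. Suppose that the wall is smooth and connected, and that $\varepsilon$ is an unknown constant on the set of its concave, parabolic and umbilic points. Elsewhere $\varepsilon$ may be any admissible measurable function. Then (IP) determines the chamber and its emissivity up to a Euclidean isometry, with the ball as the only exception. This covers all smooth connected walls of constant emissivity, without convexity or genus restrictions. It also covers arbitrary emissivities when the set just mentioned has zero area. The precise statement is Theorem 6.1.

Geometric information in the radiation kernel has been used before in computer vision [15, 18]. The closest result known to us is due to Chandraker, Kahl and Kriegman [2], who show that interreflections resolve the three-parameter bas-relief ambiguity. In those works a camera assigns a known ray to each surface point. In (IP) no point of the wall is observed, and the ambiguity to be removed is an arbitrary homeomorphism.

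The proof has an analytic and a geometric half. In Sections 2 and 3, the second and third derivatives of $\mathcal G$ are used to construct a homeomorphism that preserves radiative exchange between any two walls with the same data. We borrow higher-order linearization from [5, 11, 13], and the idea of identifying points through a dense family of solutions from [14]. No uniqueness theorem for the Calderón problem is needed. Section 4 shows that the homeomorphism is locally a Euclidean isometry where the curvature is nondegenerate. Section 5 extends this to the whole wall by an algebraic argument, and Section 6 draws the conclusions for (IP).

### 1.1 Standing assumptions and notation

The constants $\sigma,\theta>0$ and the nonempty open set $O\subset\mathbb R^3$ are fixed. A *crucible* is a quadruple $(\Omega,\Omega_g,\kappa,\varepsilon)$ with the following properties.

**Assumption 1.1**

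*($\mathcal A_1$) $\Omega$ and $\Omega_g$ are bounded $C^\infty$ domains in $\mathbb R^3$ with $\overline\Omega_g\subset\Omega$. The sets $\Gamma_r=\partial\Omega_g$ and $\Omega_s=\Omega\setminus\overline\Omega_g$ are connected, and $\overline O\subset\Omega_s$.*

*($\mathcal A_2$) $\kappa$ is a symmetric, uniformly positive definite matrix field that is Lipschitz on $\Omega_s$ and on $\Omega_g$.*

*($\mathcal A_3$) $\varepsilon$ is measurable on $\Gamma:=\Gamma_r\cup\Gamma_0$, with $0<\operatorname{ess\,inf}\varepsilon$ and $\varepsilon\le1$.*

Objects belonging to a second crucible carry a tilde. We put $d\nu=\varepsilon\,ds$ on $\Gamma$ and write $\mathbf 1_r$ for the indicator function of $\Gamma_r$. Multiplication by $h$ is denoted by $M_h$, and $c$ is a generic positive constant. Functions in $L^2(O)$ are extended by zero. Isometries of $\mathbb R^3$ may reverse orientation.

The second fundamental form $\mathrm{II}$ of $\Gamma_r$ and the principal curvatures $k_1\ge k_2$ are taken with respect to $n$, so they are positive for a ball. We split the wall into

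$$
\Sigma:=\{x\in\Gamma_r:\ k_1>0,\ k_2\ne0,\ k_1\neq k_2\},\qquad D:=\Gamma_r\setminus\Sigma ,
$$

and call $D$ its *degenerate part*. It consists of the concave, parabolic and umbilic points.

### 1.2 Some known facts

**Definition 1.1** *For distinct $x,z\in\Gamma_r$ such that the open segment between them lies in $\Omega_g$, let*

$$
\omega(x,z)=\frac{[n(x)\cdot(z-x)]\,[n(z)\cdot(x-z)]}{\pi|x-z|^4},
$$

*and let $\omega(x,z)=0$ otherwise. Let $K$ be the integral operator with kernel $\omega$ with respect to $ds$. With $\varrho=1-\varepsilon$, set $G=(I-K)(I-\varrho K)^{-1}\varepsilon$.*

The next lemma is essentially standard, cf. [12, 20]. We include a proof because some of its assertions are needed at every point, and not just almost everywhere.

**Lemma 1.1** *(i) The kernel $\omega$ is symmetric, nonnegative and bounded. The set $\{\omega>0\}$ is open, and $\omega$ is continuous on it.*

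*(ii) Let $x\in\Gamma_r$. For almost every direction $e$ with $n(x)\cdot e>0$, the ray from $x$ in direction $e$ first meets $\Gamma_r$ at a point $z$ with $\omega(x,z)>0$. Moreover, $\int_{\Gamma_r}\omega(x,z)\,ds_z=1$, and $x\mapsto\omega_x:=\omega(x,\cdot)$ is continuous into $L^2(\Gamma_r)$.*

*(iii) There is a bounded symmetric kernel $\gamma\ge\omega$ such that $\gamma-\omega$ is continuous on $\Gamma_r\times\Gamma_r$ and, almost everywhere,*

$$
Gf=\varepsilon\Big(f-\int_{\Gamma_r}\gamma(\cdot,z)f(z)\,d\nu(z)\Big),\qquad\int_{\Gamma_r}\gamma(\cdot,z)\,d\nu(z)=1 .
$$

*Proof.* Boundedness follows from $|n(x)\cdot(z-x)|\le c|x-z|^2$. A chord of $\Omega_g$ that is transversal at both ends remains so when its endpoints are perturbed. This gives (i).

The first claim in (ii) is Sard's theorem for the map $z\mapsto(z-x)/|z-x|$. The same map transforms $\int\omega_x\,ds$ into $\pi^{-1}\int_{n(x)\cdot e>0}n(x)\cdot e\,de=1$. If $x_j\to x$, then (i) and dominated convergence give

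$$
\|\omega_x-\omega_{x_j}\|_{L^1}=2\int_{\Gamma_r}(\omega_x-\omega_{x_j})_+\,ds\to0 .
$$

Since $\omega$ is bounded, the convergence also holds in $L^2$.

By (i) and (ii), $K$ has norm at most one on $L^2(\Gamma_r)$. We have $G=\varepsilon-\varepsilon K(I-\varrho K)^{-1}\varepsilon$, and $K(I-\varrho K)^{-1}=\sum_{j\ge0}K(\varrho K)^j$ has the kernel

$$
\gamma(x,z)=\omega(x,z)+\big(\omega_x,(I-\varrho K)^{-1}\varrho\,\omega_z\big)_{L^2(\Gamma_r)} .
$$

The last term is symmetric, nonnegative and continuous. Finally, $(I-\varrho K)1=\varepsilon$ gives $K(I-\varrho K)^{-1}\varepsilon=1$. □

We extend $\gamma$ by zero to $\Gamma\times\Gamma$ and denote by $H$ the compact operator on $L^2(\nu)$ with this kernel. Both radiation terms of (SL) are described by the form

$$
\mathcal E(f,g):=((I-H)f,g)_{L^2(\nu)}=\int_{\Gamma_0}fg\,d\nu+\frac12\iint\gamma(x,z)\,(f(x)-f(z))(g(x)-g(z))\,d\nu\,d\nu .
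$$

Its null space is $\mathbb R\mathbf 1_r$. Indeed, every point of $\Gamma_r$ has a neighborhood $P$ such that $\omega>0$ on $P\times Q$ for some nonempty open $Q$. Hence $\mathcal E(f,f)=0$ forces $f$ to vanish on $\Gamma_0$ and to be locally constant on the connected set $\Gamma_r$.

The weak form of (SL) is

$$
\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\sigma\,\mathcal E(|y|^3y-\theta^4,v)=\int_{\Omega_s}uv\,dx. \tag{1.1}
$$

As in [17], we use a result of Elschner, Rehberg and Schmidt [4, Theorem 1.1 and Remark 3.18]. It applies to symmetric elliptic coefficients that are uniformly continuous on each side of an interior $C^1$ interface. It provides $q\in(3,6)$ such that $-\operatorname{div}\kappa\nabla+1$, with natural boundary conditions, is an isomorphism from $W^{1,q}(\Omega)$ onto $W^{1,q'}(\Omega)^*$, where $1/q+1/q'=1$. The linearization of (1.1) at $y=\theta$ is

$$
\langle B\eta,v\rangle:=\int_\Omega\kappa\nabla\eta\cdot\nabla v\,dx+4\sigma\theta^3\mathcal E(\eta,v).
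$$

It is a compact perturbation of that isomorphism, and it is symmetric and coercive on $H^1(\Omega)$. Thus $B:W^{1,q}(\Omega)\to W^{1,q'}(\Omega)^*$ is an isomorphism. Since $W^{1,q}(\Omega)\hookrightarrow C(\overline\Omega)$, the implicit function theorem gives a $C^\infty$ solution operator $\mathcal G$ from a neighborhood of $0$ in $L^2(\Omega_s)$ to $W^{1,q}(\Omega)$, with $\mathcal G(0)=\theta$. Only this local operator will be used.

**Definition 1.2** *Two crucibles have the same data if there is $\delta>0$ such that $\mathcal G(u)=\tilde{\mathcal G}(u)$ in $O$ for all $u\in L^2(O)$ with $0\le u\le\delta$.*

## 2 Derivatives of the control-to-state operator

For $u\in L^2(O)$, let $Ru\in C(\Gamma)$ be the trace of $\mathcal G'(0)u=B^{-1}u$. The adjoint equation with measure data shows that these traces are dense.

**Lemma 2.1** *The range of $R$ is dense in $C(\Gamma)$.*

*Proof.* Let a finite signed measure $\mu$ on $\Gamma$ annihilate the range. Let $p\in W^{1,q'}(\Omega)$ solve $B^*p=\mu$, that is,

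$$
\langle Bv,p\rangle=\int_\Gamma v\,d\mu\qquad\forall\,v\in W^{1,q}(\Omega).
$$

Taking $v=B^{-1}u$ gives $\int_Oup\,dx=0$ for all $u\in L^2(O)$, so $p=0$ in $O$.

In both subdomains we have $\operatorname{div}(\kappa\nabla p)=0$. The coefficients are Lipschitz there, so $p$ is locally in $H^2$. A solution of such an equation that vanishes on an open subset of a connected open set vanishes identically [6]. Hence $p=0$ in $\Omega_s$, and therefore $p|_{\Omega_g}\in W^{1,q'}_0(\Omega_g)$. For every $f\in L^q(\Omega_g)$, the equation $-\operatorname{div}(\kappa\nabla v)=f$ has a solution in $W^{2,q}(\Omega_g)\cap W^{1,q}_0(\Omega_g)$, see [7, Theorem 9.15]. Testing with it gives $\int_{\Omega_g}fp\,dx=0$. Thus $p=0$ in $\Omega$, and $\mu=0$. □

For $f\in L^2(\nu)$, let $Nf$ be the trace on $\Gamma$ of the solution $\eta\in H^1(\Omega)$ of $B\eta=18\sigma\theta^3\mathcal E(f,\cdot)$. The operator $N$ is compact on $L^2(\nu)$. By the $W^{1,q}$ regularity above, it is also bounded on $C(\Gamma)$.

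**Lemma 2.2** *If two crucibles have the same data, then for all $u,u_1,u_2,v\in L^2(O)$ the numbers*

$$
\mathcal E(Ru_1\,Ru_2,\,Rv), \tag{2.1}
$$

$$
\mathcal E\big((Ru)^3-Ru\,N((Ru)^2),\,Rv\big) \tag{2.2}
$$

*are the same for both.*

*Proof.* Let $u\ge0$ be bounded, put $f=Ru$, and expand

$$
\mathcal G(tu)=\theta+t\eta_1+t^2\eta_2+t^3\eta_3+O(t^4).
$$

Comparing powers of $t$ in (1.1) gives $B\eta_1=u$ and $B\eta_2=-6\sigma\theta^2\mathcal E(f^2,\cdot)$. Hence $\eta_2|_\Gamma=-N(f^2)/(3\theta)$, and

$$
B\eta_3=-\sigma\,\mathcal E(12\theta^2f\eta_2+4\theta f^3,\cdot)=-4\sigma\theta\,\mathcal E(f^3-fN(f^2),\cdot).
$$

The data determine $\int_O\eta_jv\,dx=\langle B\eta_j,B^{-1}v\rangle$. They therefore determine $\mathcal E((Ru)^2,Rv)$ and (2.2) for bounded $u\ge0$.

Both expressions are continuous polynomials in $u$. For bounded $u$ of either sign, insert $su_++tu_-$. Equality for $s,t\ge0$ implies equality for all real $s,t$. Density then gives equality for all $u\in L^2(O)$, and polarization yields (2.1). □

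## 3 Recovery of the exchange kernel

**Definition 3.1** *A homeomorphism $\Phi:\Gamma_r\to\tilde\Gamma_r$ is called a radiative equivalence if it carries $\nu|_{\Gamma_r}$ to $\tilde\nu|_{\tilde\Gamma_r}$ and satisfies $\tilde\gamma(\Phi x,\Phi z)=\gamma(x,z)$ for almost all $(x,z)$.*

Our aim in this section is to construct such a map from the data. We write $S\equiv T$ if the operator $S-T$ is compact. Since $\nu$ has no atoms, $L^2$ of any set of positive measure contains a weakly null sequence of unit vectors. Consequently, on $L^2(\nu)$,

$$
S\equiv M_h\quad\Longrightarrow\quad\|S\|\ge\|h\|_\infty . \tag{3.1}
$$

In particular, $M_h$ is compact only if $h=0$.

**Lemma 3.1** *Let two crucibles have the same data. Then there is an isomorphism $U:L^2(\nu)\to L^2(\tilde\nu)$ with $UR=\tilde R$. It restricts to an isomorphism from $C(\Gamma)$ onto $C(\tilde\Gamma)$, and*

$$
(I-H)M_h=U^*(I-\tilde H)M_{Uh}U\qquad\forall\,h\in C(\Gamma). \tag{3.2}
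$$

*Proof.* For $f,h\in C(\Gamma)$, direct computation gives

$$
2\mathcal E(hf,f)-\mathcal E(f^2,h)=\int_{\Gamma_0}hf^2\,d\nu+\iint\gamma(x,z)h(x)(f(x)-f(z))^2\,d\nu\,d\nu .
$$

If $h\ge1$, the right-hand side is at least $\mathcal E(f,f)$. By Lemma 2.1, the range of $R$ contains functions $h_0,h_1,h_2$ with $h_0\ge1$ and $\mathcal E(\mathbf 1_rh_1,h_2)\ne0$. The operator $I-H$ is nonnegative and Fredholm, with null space $\mathbb R\mathbf 1_r$. It follows that

$$
\|f\|^2_{L^2(\nu)}\le c\,\big(2\mathcal E(h_0f,f)-\mathcal E(f^2,h_0)+\mathcal E(fh_1,h_2)^2\big).
$$

For $f=Ru$, each form on the right is of type (2.1) and can be evaluated in the second crucible. This gives $\|Ru\|_{L^2(\nu)}\le c\|\tilde Ru\|_{L^2(\tilde\nu)}$. The reverse estimate holds by symmetry. Both ranges are dense, so $Ru\mapsto\tilde Ru$ extends to an isomorphism $U$.

For $h$ in the range of $R$, identity (3.2) is the equality of the numbers (2.1). By (3.1), it implies $\|h\|_\infty\le c\|Uh\|_\infty$. The reverse estimate again holds by symmetry. Lemma 2.1 now gives the remaining assertions. □

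**Theorem 3.1** *If two crucibles have the same data, then there is a radiative equivalence between their walls.*

*Proof.* By (3.2),

$$
M_h\equiv U^*M_{Uh}U\qquad\forall\,h\in C(\Gamma). \tag{3.3}
$$

First, we show that $w:=U1$ equals $1$. By (2.2) and density,

$$
\mathcal E\big(p^3-pN(p^2),g\big)=\tilde{\mathcal E}\big((Up)^3-Up\,\tilde N((Up)^2),Ug\big)\qquad\forall\,p,g\in C(\Gamma).
$$

Insert $p=1+sh+tf$ and take half the coefficient of $st$. The first arguments of the two forms become

$$
(3h-Nh)f-N(hf)-hNf
$$

and

$$
\big(3w\,Uh-\tilde N(w\,Uh)\big)Uf-w\tilde N(Uh\,Uf)-Uh\,\tilde N(w\,Uf).
$$

Fix $h$. In each line, the last two terms are compact operators applied to $f\in L^2(\nu)$. Hence

$$
M_{3h-Nh}\equiv U^*M_{3wUh-\tilde N(wUh)}U .
$$

Compare this with (3.3) for the function $3h-Nh$. By (3.1), we obtain $U(3h-Nh)=3w\,Uh-\tilde N(w\,Uh)$, that is,

$$
3(w-1)Uh=\tilde N(w\,Uh)-UNh\qquad\forall\,h\in C(\Gamma).
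$$

The right-hand side is a compact operator applied to $h\in L^2(\nu)$. Thus $M_{w-1}$ is compact, and $w=1$.

Now (3.3) with $h=1$ gives $U^*\equiv U^{-1}$, so $M_{Uh}\equiv UM_hU^{-1}$. It follows that $M_{U(fg)}\equiv M_{Uf}M_{Ug}$, and (3.1) yields $U(fg)=Uf\,Ug$. Therefore $U:C(\Gamma)\to C(\tilde\Gamma)$ is an algebra isomorphism. By the Gelfand–Kolmogorov theorem, $Uf=f\circ\Phi^{-1}$ for a homeomorphism $\Phi:\Gamma\to\tilde\Gamma$.

Identity (3.2) with $h=1$ reads $\mathcal E(f,g)=\tilde{\mathcal E}(f\circ\Phi^{-1},g\circ\Phi^{-1})$. Comparing null spaces gives $\Phi(\Gamma_r)=\tilde\Gamma_r$. Finally, $\mathcal E(f,g)$ is the integral of $f(x)g(z)$ against a unique signed measure on $\Gamma\times\Gamma$. This measure is $\nu$ on the diagonal and $-\gamma\,\nu\otimes\nu$ off the diagonal. The map $\Phi\times\Phi$ respects this decomposition, so it preserves both parts. □

## 4 Local rigidity of radiative equivalences

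In this section and the next, $\Phi$ is an arbitrary radiative equivalence, and the state equation plays no role.

Fix $x_0\in\Gamma_r$. We identify neighborhoods of $x_0$ and $\Phi x_0$ with their orthogonal projections onto the respective tangent planes. For a nonzero tangent vector $e$ at $x_0$, put

$$
a(e):=\Big(\frac{\mathrm{II}_{x_0}(e,e)_+}{|e|^2}\Big)^2,
$$

and define $\tilde a$ in the same way at $\Phi x_0$.

**Lemma 4.1** *There is $c_0\in\mathbb R$ such that*

$$
\tilde a(\Phi z-\Phi x)=a(z-x)+c_0+o(1)\qquad\text{as }x,z\to x_0,\ x\ne z. \tag{4.1}
$$

*Proof.* Near $x_0$, the gas lies above the graph of a function whose Hessian at $x_0$ is $\mathrm{II}_{x_0}$. Let $e$ be the unit direction of the projected chord from $x$ to $z$. Both factors in the numerator of $\omega$ equal $\frac12(\mathrm{II}_{x_0}(e,e)+o(1))|x-z|^2$.

Fix $\tau>0$ and let $x,z$ be close enough to $x_0$. If $\mathrm{II}_{x_0}(e,e)\ge\tau$, the function is strictly convex along the projected chord, so the chord lies in the gas. If $\mathrm{II}_{x_0}(e,e)\le-\tau$, the chord lies outside the gas. In the remaining case, $4\pi\omega(x,z)\le\tau^2+o(1)$. Since $\tau$ is arbitrary,

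$$
4\pi\omega(x,z)=a(z-x)+o(1).
$$

The same holds for the second wall. The kernels $\gamma-\omega$ and $\tilde\gamma-\tilde\omega$ are continuous, so Definition 3.1 gives (4.1) outside a null set of pairs. Both $a(z-x)$ and $\tilde a(\Phi z-\Phi x)$ are continuous for $x\ne z$, so the null set can be dropped. □

According to (4.1), $\Phi$ nearly preserves certain cones of directions. We combine this with the preservation of $\nu$. The argument is modeled on the principle of Lorentzian geometry that causal order and volume determine the metric, cf. [8].

**Lemma 4.2** *The map $\Phi$ is bi-Lipschitz near every $x_0\in\Sigma$.*

*Proof.* Taking upper and lower limits in (4.1), we find $\max\tilde a=\max a+c_0$ and $\min\tilde a=\min a+c_0$. Thus $b:=\max a-a$ and $\tilde b:=\max\tilde a-\tilde a$ have the same maximum $b_*=k_1^2-((k_2)_+)^2>0$, and

$$
\tilde b(\Phi z-\Phi x)=b(z-x)+o(1).
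$$

For $0<t<b_*$, the set $\{b<t\}$ consists of two opposite open sectors around the first principal axis. Their half-angle is less than $\pi/2$ and increases strictly with $t$. The same is true of $\{\tilde b<t\}$.

Choose $0<t_1<t_2<t_3<t_4<b_*$, and put $C_j=\{b<t_j\}$ and $\tilde C_j=\{\tilde b<t_j\}$. There is a disc $\tilde E$ around $\Phi x_0$ such that, for $x,z\in\Phi^{-1}(\tilde E)$,

$$
z-x\in C_1\ \Rightarrow\ \Phi z-\Phi x\in\tilde C_2,\qquad\Phi z-\Phi x\in\tilde C_3\ \Rightarrow\ z-x\in C_4 .
$$

Fix sectors $\tilde C_2^+\subset\tilde C_3^+$. The pairs of points of $\tilde E$ whose difference lies in $\tilde C_3^+$ form a convex set. By connectedness, the differences of their preimages all lie in one sector $C_4^+$ of $C_4$.

Let $x,z$ be near $x_0$ with $z-x\in C_1$, labeled so that $\Phi z-\Phi x\in\tilde C_2^+$. Put $\ell=|\Phi z-\Phi x|$, and let $E\subset\tilde E$ be the disc of radius $\eta\ell$ around the midpoint of $\Phi x$ and $\Phi z$. For a small $\eta>0$ that depends only on the sectors, every point $\Phi w\in E$ satisfies

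$$
\Phi w-\Phi x\in\tilde C_3^+,\qquad\Phi z-\Phi w\in\tilde C_3^+ .
$$

Hence $w-x$ and $z-w$ lie in $C_4^+$. Projecting onto the axis of this sector gives $|w-x|\le c|z-x|$. By ($\mathcal A_3$),

$$
\ell^2\le c\,\tilde\nu(E)=c\,\nu(\Phi^{-1}E)\le c|z-x|^2 .
$$

So $\Phi$ is Lipschitz along all directions in $C_1$. As $C_1$ contains two independent directions, $\Phi$ is Lipschitz near $x_0$. The argument used only $b_*>0$, so it also applies to $\Phi^{-1}$ near $\Phi x_0$. □

**Theorem 4.1** *Near every point of $\Sigma$, a radiative equivalence $\Phi$ coincides with an isometry of $\mathbb R^3$ that carries $n$ to $\tilde n$. Consequently, $\Phi(\Sigma)=\tilde\Sigma$ and $\tilde\varepsilon\circ\Phi=\varepsilon$ a.e. on $\Sigma$. Moreover, $\Sigma$ is empty if and only if $\Gamma_r$ is a sphere.*

*Proof.* By Lemma 4.2 and Rademacher's theorem, $\Phi$ has an invertible differential $A$ at almost every $x_0\in\Sigma$. At such a point, (4.1) gives $\tilde a(Ae)=a(e)+c_0$ for all $e\ne0$. In particular, $\tilde k_1>(\tilde k_2)_+$. Comparing the directions of the maxima, we see that $A$ maps the first principal axis to the first principal axis. Near that axis both second fundamental forms are positive, so

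$$
\widetilde{\mathrm{II}}(Ae,Ae)^2\,(e\cdot e)^2=\big(\mathrm{II}(e,e)^2+c_0(e\cdot e)^2\big)(Ae\cdot Ae)^2 . \tag{4.2}
$$

This polynomial identity extends to complex $e$, with the dot product extended bilinearly. Insert $e=e_1+ie_2$, where $e_1,e_2$ are orthonormal principal directions. We obtain $(k_1-k_2)^2(Ae\cdot Ae)^2=0$, so $A$ is conformal. For a real unit vector $e$ and $s=(e\cdot e_1)^2$, identity (4.2) now reads

$$
\big(\tilde k_2+(\tilde k_1-\tilde k_2)s\big)^2=\big(k_2+(k_1-k_2)s\big)^2+c_0 .
$$

The coefficients of $s^2$ and $s$ give $\tilde k_1=k_1$ and $\tilde k_2=k_2$.

The Jacobian of a bi-Lipschitz homeomorphism has locally one sign almost everywhere. In isothermal coordinates, $\Phi$ or its conjugate therefore satisfies the Cauchy–Riemann equations, and $\Phi$ is smooth on $\Sigma$ by Weyl's lemma. The fundamental forms thus satisfy

$$
\Phi^*\tilde{\mathrm I}=\lambda^2\,\mathrm I,\qquad\Phi^*\widetilde{\mathrm{II}}=\lambda^2\,\mathrm{II}\qquad\text{on }\Sigma
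$$

with a smooth function $\lambda>0$. In curvature-line coordinates, where $\mathrm I=g_1^2\,dx_1^2+g_2^2\,dx_2^2$, the Codazzi equations are

$$
\partial_2k_1=(k_2-k_1)\,\partial_2\log g_1,\qquad\partial_1k_2=(k_1-k_2)\,\partial_1\log g_2 .
$$

They also hold with $\lambda g_j$ in place of $g_j$, so $\lambda$ is locally constant. The Gauss equation then gives $k_1k_2=\lambda^{-2}k_1k_2$, whence $\lambda=1$. Bonnet's uniqueness theorem provides the local isometry. The inclusion $\Phi(\Sigma)\subset\tilde\Sigma$ follows, and equality holds by symmetry. On $\Sigma$, the map $\Phi$ preserves both area and $\nu$, so it preserves the emissivity.

A sphere has $\Sigma=\emptyset$. Conversely, let $\Sigma=\emptyset$. The open set $\{k_2>0\}$ contains any point of $\Gamma_r$ farthest from the origin, and it consists of umbilics. Each of its components is therefore a piece of a sphere, with constant $k_2>0$. By continuity of $k_2$, such a component is also closed in $\Gamma_r$. Hence $\Gamma_r$ is a sphere. □

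## 5 Global rigidity of radiative equivalences

Short chords carry no information on flat or concave parts of the wall. We locate these parts by means of long chords issuing from a part that is already known. The following lemma shows that this can fail only in the presence of a common sphere.

**Lemma 5.1** *Let $P,Q\subset\Gamma_r$ be nonempty open sets. Suppose that $\Phi=\mathrm{id}$ and $\tilde n=n$ on $P$, that $\Phi z\ne z$ for all $z\in Q$, and that*

$$
\tilde\omega(x,\Phi z)=\omega(x,z)>0\qquad\forall\,(x,z)\in P\times Q .
$$

*Then some sphere contains a nonempty open subset of $P$ and a nonempty open subset of $Q$.*

*Proof.* For $z\in Q$, write $z'=\Phi z$, $n_z=n(z)$ and $n_z'=\tilde n(z')$. By hypothesis, the rational vector field

$$
X_z(x)=\frac{n_z\cdot(x-z)}{|x-z|^4}(x-z)-\frac{n'_z\cdot(x-z')}{|x-z'|^4}(x-z')
$$

is tangent to $P$. We repeatedly use the fact that polynomials in three variables without a common factor cannot all vanish on a piece of surface, since their common zero set has dimension at most one.

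(i) *A part of $P$ is algebraic.* Suppose that the fields $X_z$, $z\in Q$, do not span a three-dimensional space over the field of rational functions. Then there is a nonzero polynomial vector field $V$, whose components have no common factor, with $V\cdot X_z=0$ identically for all $z\in Q$. Insert $x=z+t\xi$, multiply by $t^2$ and let $t\to0$. Since $z'\ne z$, we get $(V(z)\cdot\xi)(n_z\cdot\xi)=0$ for all $\xi\in\mathbb R^3$. Thus $V=0$ on $Q$, which is impossible. Hence some determinant $\det(X_{z_1},X_{z_2},X_{z_3})$ is a nonzero rational function. It vanishes on $P$.

Let $F$ be a nonzero real polynomial of least degree that vanishes on a nonempty open subset of $P$. It is irreducible over $\mathbb C$. Otherwise a proper factor, and with it its real and imaginary parts, would vanish on a smaller open subset. By minimality, we may shrink $P$ so that $F=0$ and $\nabla F\ne0$ on $P$. The numerator of $\nabla F\cdot X_z$ vanishes on $P$ and is therefore divisible by $F$. With the bilinear dot product, every complex zero $x$ of $F$ satisfies

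$$
\begin{aligned}
&[\nabla F(x)\cdot(x-z)]\,[n_z\cdot(x-z)]\,[(x-z')\cdot(x-z')]^2\\
&\qquad=[\nabla F(x)\cdot(x-z')]\,[n'_z\cdot(x-z')]\,[(x-z)\cdot(x-z)]^2 .
\end{aligned} \tag{5.1}
$$

After shrinking $Q$, either $F$ has no zero on $Q$, or $F=0$ and $\nabla F\ne0$ on $Q$.

(ii) *Restriction to isotropic lines.* Let $\mathcal N=\{\xi\in\mathbb C^3:\xi\cdot\xi=0\}$. This cone is irreducible and spans $\mathbb C^3$. Let $z\in Q$ and $\xi\in\mathcal N$ with $n_z\cdot\xi\ne0$. If $t\ne0$ is a simple root of $\phi(t):=F(z+t\xi)$, then (5.1) at $x=z+t\xi$ gives

$$
|z-z'|^2+2t\,\xi\cdot(z-z')=0. \tag{5.2}
$$

In particular, $\phi$ has at most one simple nonzero root.

(iii) *The zero set of $F$ is a sphere or a plane.* We claim that $\partial_\xi^2F$ is the zero polynomial for every $\xi\in\mathcal N$. Assume the contrary. Then $\mathcal N_0:=\{\xi\in\mathcal N:\partial^2_\xi F\ne0\}$ is open and dense in $\mathcal N$. Fix $z_0\in Q$ and $\xi\in\mathcal N_0$ with $n_{z_0}\cdot\xi\ne0$.

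Choose linear coordinates on $\mathbb C^3$ with $\xi$ as last basis vector. Then $F$ has degree $d\ge2$ in the last variable. Let $\Delta$ be the product of its leading coefficient and its discriminant in that variable. Since $F$ is irreducible, $\Delta$ is a nonzero polynomial, and $\partial_\xi\Delta=0$.

The polynomial $\Delta$ cannot vanish on an open piece of $Q$ on which $n_z\cdot\xi\ne0$. Indeed, $\xi$ and the tangent plane span $\mathbb C^3$ there. If a polynomial annihilated by $\partial_\xi$ vanishes on such a piece, then so does its gradient, and by induction so do all its derivatives.

Hence there are points $z\in Q$ arbitrarily close to $z_0$ for which $\phi$ has $d$ simple roots. By (ii), $d=2$ and $\phi(0)=0$. We are therefore in the case $F=0$ on $Q$. The nonzero root is $-2\partial_\xi F(z)/\partial_\xi^2F(z)$, and (5.2) becomes

$$
|z-z'|^2\,\partial_\xi^2F(z)=4\,\partial_\xi F(z)\;\xi\cdot(z-z'). \tag{5.3}
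$$

By continuity, (5.3) holds at $z_0$. The admissible vectors $\xi$ are dense in $\mathcal N$, so it holds at $z_0$ for all $\xi\in\mathcal N$.

Now take $\xi=e_1+ie_2$ with orthonormal tangent vectors $e_1,e_2$ at $z_0$. Then $\partial_\xi F(z_0)=0$, and (5.3) gives $\partial_\xi^2F(z_0)=0$. This says that $z_0$ is an umbilic. As $z_0$ was arbitrary, $Q$ contains a piece of a sphere or a plane. By irreducibility, $F$ is a multiple of the equation of that sphere or plane. But then $\mathcal N_0=\emptyset$, a contradiction.

The claim means that the Hessian of $F$ is everywhere a multiple of the identity. The multiple is constant by the symmetry of third derivatives. Thus $F=\alpha|x|^2+(\text{affine function})$.

(iv) *Conclusion.* If $F=0$ on $Q$, then $P$ and $Q$ lie on a common sphere, because a common plane would give $\omega=0$. It remains to exclude the case in which $F$ has no zero on $Q$.

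In that case choose $z\in Q$ with $\nabla F(z)\ne0$. For a dense set of $\xi\in\mathcal N$, (5.2) applies to the root $t=-F(z)/\partial_\xi F(z)$. We obtain $|z-z'|^2\nabla F(z)=2F(z)(z-z')$, that is,

$$
z'=z-\frac{2F(z)\nabla F(z)}{|\nabla F(z)|^2}.
$$

For a plane, $z'$ is the mirror image of $z$. This is impossible, since $n(x)\cdot(z-x)$ and $n(x)\cdot(z'-x)$ are both positive for $x\in P$.

For a sphere, $z'$ is the inverse point of $z$. After a similarity, $F=|x|^2-1$, $z=\tau e_3$ and $z'=e_3/\tau$ with $0<\tau\ne1$. On the unit sphere $|x-z|=\tau|x-z'|$, so (5.1) reduces to

$$
(1-\tau x_3)\;n_z\cdot(x-\tau e_3)=\tau^3(\tau-x_3)\;n'_z\cdot(x-e_3/\tau)\qquad\text{for }|x|=1 .
$$

The functions $1-\tau x_3$ and $\tau-x_3$ are linearly independent. The part of the identity that is odd in $(x_1,x_2)$ therefore shows that $n_z$ and $n_z'$ are parallel to $e_3$. The remaining part gives $n_z=\tau^2n'_z$. Both are unit vectors, so $\tau=1$, a contradiction. □

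A radiative equivalence preserves $\gamma$, whereas Lemma 5.1 concerns $\omega$. In the next proof, a sign condition allows us to remove the multiply reflected radiation.

**Theorem 5.1 (Rigidity)** *Let $\Phi$ be a radiative equivalence. Suppose that $\tilde\varepsilon\circ\Phi\ge\varepsilon$ a.e. on $D$, or that $\tilde\varepsilon\circ\Phi\le\varepsilon$ a.e. on $D$. Then either both walls are spheres, or $\Phi$ is the restriction of an isometry of $\mathbb R^3$ and $\tilde\varepsilon\circ\Phi=\varepsilon$ a.e. on $\Gamma_r$.*

*Proof.* By Theorem 4.1, if one wall is a sphere, then so is the other. Assume that neither is. The emissivities correspond on $\Sigma$, and $\Phi(D)=\tilde D$. After exchanging the walls if necessary, we therefore have

$$
m:=\frac1\varepsilon-\frac1{\tilde\varepsilon\circ\Phi}\ge0\qquad\text{a.e. on }\Gamma_r .
$$

Let $Z$ be the open set of points of $\Gamma_r$ near which $\Phi=\mathrm{id}$ and $\tilde n=n$. By Theorem 4.1, we can move the second chamber by an isometry so that $Z\ne\emptyset$. Put $\hat\omega(x,z)=\tilde\omega(\Phi x,\Phi z)$.

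First, we show that

$$
\hat\omega=\omega\qquad\text{a.e. on }Z\times\Gamma_r . \tag{5.4}
$$

Let $W$ and $\hat W$ be the operators on $L^2(\Gamma_r,\nu)$ with kernels $\omega$ and $\hat\omega$. Put $\beta=1/\varepsilon-1$ and $\hat\beta=\beta-m$. The Neumann series in Lemma 1.1, applied to each wall, gives

$$
(I-W\beta)H=W,\qquad H(I-\hat\beta\hat W)=\hat W .
$$

Hence $(I-W\beta)\hat W=W(I-\hat\beta\hat W)$, or equivalently $\hat W-W=Wm\hat W$. Thus $\hat\omega-\omega$ agrees almost everywhere with

$$
\zeta(x,z):=\int_{\Gamma_r}\omega(x,w)\,\hat\omega(w,z)\,m(w)\,d\nu(w)\ \ge0 .
$$

By Lemma 1.1(ii), $\zeta$ is continuous, and $\hat\omega(x,\cdot)\ge\omega(x,\cdot)$ a.e. for every $x$. If $x\in Z$, the two chambers coincide in a ball around $x$, so $\hat\omega=\omega$ near $(x,x)$. Therefore

$$
0=\zeta(x,x)\ge\int_{\Gamma_r}\omega(x,w)^2m(w)\,d\nu(w).
$$

It follows that $\omega(x,\cdot)\,m=0$ a.e., and hence $\zeta(x,\cdot)=0$. This proves (5.4).

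Next, suppose that $Y:=\Gamma_r\setminus\overline Z$ is nonempty. Consider nonempty open sets $P\subset Z$ and $Q\subset Y$ with $\omega>0$ on $P\times Q$. Choose a pair in $P\times Q$ at which (5.4) holds. Near this pair both kernels are positive and continuous. After shrinking $P$ and $Q$, we thus have $\hat\omega=\omega>0$ everywhere on $P\times Q$. If $\Phi=\mathrm{id}$ on $Q$, then positivity forces $\tilde n=n$ on $Q$, contrary to $Q\subset Y$. So we may also assume that $\Phi z\ne z$ on $Q$. By Lemma 5.1, $P$ and $Q$ contain open pieces of a common sphere.

Since $\Gamma_r$ is connected, there is a point $x_0\in\overline Z\cap\overline Y$. Let $w$ be any point with $\omega(x_0,w)>0$. If $w\in\overline Z$, apply the preceding paragraph with $P$ near $w$ and $Q$ near $x_0$. Otherwise, apply it with $P$ near $x_0$ and $Q$ near $w$. In either case we find $x_j\to x_0$ and $w_j\to w$ such that, for each $j$, neighborhoods of $x_j$ and $w_j$ in $\Gamma_r$ lie on one sphere. Then $2n(x_j)\cdot(w_j-x_j)=k_1(x_j)|w_j-x_j|^2$, and in the limit

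$$
2n(x_0)\cdot(w-x_0)=k_1(x_0)\,|w-x_0|^2 .
$$

Consequently $k_1(x_0)>0$, and all such points $w$ lie on one sphere $S$ tangent to $\Gamma_r$ at $x_0$. By Lemma 1.1(ii), they are dense in $S$. Hence $S\subset\Gamma_r$, and connectedness gives $\Gamma_r=S$. This contradicts our assumption.

We conclude that $Z$ is dense, so $\Phi=\mathrm{id}$. Preservation of $\nu$ then gives $\tilde\varepsilon=\varepsilon$. □

**Remark 5.1** *For black walls we have $\gamma=\omega$, and Theorem 5.1 is a statement about view factors alone. An area-preserving homeomorphism between smooth closed connected surfaces in $\mathbb R^3$ that preserves $\omega$ is a congruence, unless both surfaces are spheres.*

## 6 Uniqueness for (IP)

We can now state the main result.

**Theorem 6.1 (Uniqueness for (IP))** *Let two crucibles satisfy Assumption 1.1 and have the same data in the sense of Definition 1.2.*

*(i) If one chamber is a ball, then so is the other, and $\int_{\Gamma_r}\varepsilon\,ds=\int_{\tilde\Gamma_r}\tilde\varepsilon\,ds$.*

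*(ii) Suppose that $\Omega_g$ is not a ball and that one of the following conditions holds:*

- *(a) $\varepsilon$ is a.e. constant on $D$ and $\tilde\varepsilon$ is a.e. constant on $\tilde D$, with constants not assumed to be equal;*
- *(b) $D$ has zero area or, more generally, $\varepsilon=1$ a.e. on $D$.*

*Then there is an isometry $\mathcal I$ of $\mathbb R^3$ with*

$$
\mathcal I(\Omega_g)=\tilde\Omega_g\qquad\text{and}\qquad\tilde\varepsilon\circ\mathcal I=\varepsilon\quad\text{a.e. on }\Gamma_r .
$$

*(iii) If both walls are real-analytic and $\Omega_g$ is not a ball, then the chambers are congruent, whatever the emissivities.*

*Proof.* Theorem 3.1 provides a radiative equivalence $\Phi$. By Theorem 4.1, $\Phi(\Sigma)=\tilde\Sigma$ and $\Phi(D)=\tilde D$. Assertion (i) follows because $\Sigma=\emptyset$ characterizes spheres and $\Phi$ preserves $\nu$.

Under (a), the function $\tilde\varepsilon\circ\Phi-\varepsilon$ is a.e. constant on $D$. Under (b), it is a.e. nonpositive on $D$. In both cases Theorem 5.1 gives (ii).

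For (iii), Theorem 4.1 shows that the two walls share an open piece after an isometry. Closed connected real-analytic surfaces that share an open piece coincide. □

Condition (b) places no restriction on the second crucible beyond Assumption 1.1. It holds, with arbitrary emissivity, for solid tori of revolution. It also holds for every convex real-analytic chamber other than a ball, since $D$ then lies in the zero set of the nonzero analytic function $k_1k_2(k_1-k_2)^2$.

Finally, we show that the two ambiguities in Theorem 6.1 really occur.

**Theorem 6.2** *For every crucible, each sufficiently small rigid displacement of its chamber is the chamber of a crucible with the same data. If $\Omega_g$ is a ball, then the same is true of the concentric ball enlarged by any factor $\lambda>1$ sufficiently close to $1$, with the emissivity divided by $\lambda^2$.*

*Proof.* Extend the displacement or dilation of $\overline\Omega_g$ to a smooth diffeomorphism $\Psi$ of $\overline\Omega$ that is the identity near $\Gamma_0\cup\overline O$. Define

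$$
\tilde\Omega_g=\Psi(\Omega_g),\qquad\tilde\kappa=\frac{D\Psi\,\kappa\,D\Psi^{\top}}{\det D\Psi}\circ\Psi^{-1},\qquad\tilde\nu=\Psi_*\nu .
$$

On $\Gamma_r$ we have $\tilde\varepsilon\circ\Psi=\varepsilon$ in the first case and $\tilde\varepsilon\circ\Psi=\varepsilon/\lambda^2$ in the second. Thus Assumption 1.1 holds.

A rigid displacement preserves $\gamma$. On a sphere, $\omega$ is constant off the diagonal, which is the classical principle of the integrating sphere. By Lemma 1.1(iii) and its proof, $\gamma$ is then a.e. equal to $1/\nu(\Gamma_r)$, so the dilation also preserves $\gamma$. In both cases every term of (1.1) is invariant under the change of variables. Hence $\tilde{\mathcal G}(u)=\mathcal G(u)\circ\Psi^{-1}$ for small $u\in L^2(O)$, and the data agree. □

**Remark 6.1** *We do not know whether conditions (a) and (b) can be dropped from Theorem 6.1(ii). By Theorem 5.1, a counterexample would require $\tilde\varepsilon\circ\Phi-\varepsilon$ to take both signs on subsets of $D$ of positive area. Walls with edges, the two-dimensional model and stability estimates are not treated here.*

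## References

[1] The anisotropic Calderón problem for quasilinear elliptic equations with local data. Preprint, arXiv:2612.50962.

[2] M. K. Chandraker, F. Kahl, and D. J. Kriegman. Reflections on the generalized bas-relief ambiguity. In *Proc. IEEE Conference on Computer Vision and Pattern Recognition*, 2005.

[3] R. Craster, S. Guenneau, H. Hutridurga, and G. Pavliotis. Cloaking via mapping for the heat equation. arXiv:1712.05439.

[4] J. Elschner, J. Rehberg, and G. Schmidt. Optimal regularity for elliptic transmission problems including $C^1$ interfaces. *Interfaces Free Bound.*, 9:233–252, 2007.

[5] A. Feizmohammadi and L. Oksanen. An inverse problem for a semi-linear elliptic equation in Riemannian geometries. *J. Differential Equations*, 269:4683–4719, 2020.

[6] N. Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. *Indiana Univ. Math. J.*, 35:245–268, 1986.

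[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin, second edition, 1983.

[8] S. W. Hawking, A. R. King, and P. J. McCarthy. A new topology for curved space-time which incorporates the causal, differential, and conformal structures. *J. Math. Phys.*, 17:174–181, 1976.

[9] V. Isakov. On uniqueness of recovery of a discontinuous conductivity coefficient. *Comm. Pure Appl. Math.*, 41:865–877, 1988.

[10] R. Kohn and M. Vogelius. Identification of an unknown conductivity by means of measurements at the boundary. *SIAM–AMS Proc.*, 14:113–123, 1984.

[11] Y. Kurylev, M. Lassas, and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Invent. Math.*, 212:781–857, 2018.

[12] M. Laitinen and T. Tiihonen. Conductive-radiative heat transfer in grey materials. *Quart. Appl. Math.*, 59:737–768, 2001.

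[13] M. Lassas, T. Liimatainen, Y.-H. Lin, and M. Salo. Partial data inverse problems and simultaneous recovery of boundary and coefficients for semilinear elliptic equations. *Rev. Mat. Iberoam.*, 37:1553–1580, 2021.

[14] M. Lassas, T. Liimatainen, and M. Salo. The Poisson embedding approach to the Calderón problem. *Math. Ann.*, 377:19–67, 2020.

[15] S. Liu, T.-T. Ng, and Y. Matsushita. Shape from second-bounce of light transport. In *Proc. European Conference on Computer Vision*, 2010.

[16] C. Meyer, P. Philip, and F. Tröltzsch. Optimal control of a semilinear PDE with nonlocal radiation interface conditions. *SIAM J. Control Optim.*, 45:699–721, 2006.

[17] C. Meyer and I. Yousept. State-constrained optimal control of semilinear elliptic equations with nonlocal radiation interface conditions. WIAS Preprint No. 1234, Berlin, 2007.

[18] S. K. Nayar, K. Ikeuchi, and T. Kanade. Shape from interreflections. *Int. J. Comput. Vision*, 6:173–195, 1991.

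[19] OpenAI. Smooth anisotropic uniqueness in the Calderón problem from one boundary patch. Preprint, github.com/openai/math, 2026.

[20] T. Tiihonen. A nonlocal problem arising from heat radiation on non-convex surfaces. *European J. Appl. Math.*, 8:403–416, 1997.
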